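# Multi Kernel Learning with Balanced Sampling: The Optimal Number of Kernel Evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient methods solve the $p$-norm Multi Kernel Learning (MKL) problem in a number of iterations that does not depend on the size of the training set. Each iteration, however, evaluates all $F$ kernels on all support vectors, so $T$ iterations cost order $FT^2$ kernel evaluations.

We give an algorithm that attains the convergence rate of Orabona, Jie and Caputo (2012), without its logarithmic factors, using $O(\sqrt F\,T^2)$ kernel evaluations when $T\ge F$. The same saving holds for the expected running time. The result covers all $1<p\le2$, arbitrary normalized kernels and convex Lipschitz losses, with an extra logarithm of the number of classes in the multiclass case. We also prove a matching lower bound. For the hinge loss, fixed $p$, large $F$ and small $\epsilon$, solving the problem with regularization $\lambda$ to accuracy $\epsilon$ takes $\Theta(F^{1/2+4/q}/(\lambda\epsilon)^2)$ kernel evaluations, where $1/p+1/q=1$.

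**Keywords:** multiple kernel learning, stochastic optimization, convergence bounds, vector balancing, lower bounds

## 1. Introduction

When the data are described by several cues, it is natural to assign a kernel to each cue and to learn the combination together with the classifier. This is the MKL problem (Lanckriet et al., 2004; Bach et al., 2004). Its $p$-norm version lets the user choose how sparse the combination is (Kloft et al., 2011). The drawback is computational, because there are now $F$ kernel matrices to evaluate.

Orabona et al. (2012) solved the $p$-norm problem in the primal with a stochastic mirror descent method, OBSCURE. Their main result, Theorem 3, bounds the expected optimization error after $T$ iterations by

$$(\lambda R+L)\sqrt{q(1+\log T)}\;\min\left(\frac{(\lambda R+L)\sqrt{q(1+\log T)}}{\lambda T},\ \frac{4R}{\sqrt T}\right). \tag{1}$$

Here $R$ bounds the norm of the solution and $L$ bounds the subgradients of the loss. When $T$ is at most the number of samples, these iterations use order $FT^2$ kernel evaluations in the worst case.

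Later work removed the logarithms from bounds of this type, in particular by weighted averaging (Lacoste-Julien et al., 2012; Nedić and Lee, 2014), and analyzed the last iterate (see Liu and Zhou, 2024). The resulting dependence on $T$ is optimal for stochastic first-order oracles (Agarwal et al., 2012). These refinements leave the cost of an iteration unchanged. To our knowledge, $O(FT^2)$ is still the best bound, independent of the sample size, on the cost of reaching the log-free version of (1).

Other methods make the iterations cheaper by sampling kernels. Afkanpour et al. (2013) update one kernel weight at a time, but they solve a full single-kernel problem at each step, and their fast sampler needs a structured family of kernels. The online algorithms of Jin et al. (2010) also sample kernels, but they compete with the best single kernel and do not minimize the MKL objective. Lower bounds on the number of kernel evaluations were proved by Cesa-Bianchi et al. (2015) for a single kernel. They do not say what an additional kernel costs.

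This paper answers that question. Our algorithm attains (1) without logarithms and divides the cost by a factor of order $\sqrt{\min(F,T)}$ (Theorem 4). It keeps the support vectors of each kernel in about $\sqrt F$ balanced groups and predicts from randomly chosen groups. We then show that, for the $1/T$ rate, no algorithm can save more (Theorem 5). We call the method BASALT, for BAlanced SAmpling for muLTi kernel learning.

The groups are built with tools from discrepancy theory. We use a variant of the self-balancing walk of Alweiss et al. (2021). Applying it to pairs of points along a binary tree, and analyzing it through moment generating functions, comes from kernel thinning (Dwivedi and Mackey, 2024). Buffers of geometrically varying size appear in Shetty et al. (2022), and Bansal and Jiang (2025) use the leaves of a halving tree as randomized integration rules. Liu et al. (2022) already avoid logarithmic losses by allowing coefficients other than $\pm1$; see also Aden-Ali (2026). Our contributions are an MKL algorithm that keeps the fast rate when both its predictions and its kernel weights come from such samples, and the lower bound.

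Section 2 defines the problem and Section 3 describes the algorithm. Section 4 proves the two theorems, and Section 5 discusses what remains open.

## 2. $p$-norm Multi Kernel Learning

We fix the notation first, and then state the problem and the measure of cost.

### 2.1 Definitions

#### 2.1.1 Notation

A bar denotes a concatenation of $F$ blocks, as in $\bar w=[w^1,\dots,w^F]$. Throughout, $1<p\le2$, $1/p+1/q=1$ and $r=q/2\ge1$. A norm without subscript is Euclidean. For a real random variable $X$ we write $\|X\|_{(s)}=(\mathbb E|X|^s)^{1/s}$. The letter $C$ denotes an absolute constant that may change from line to line.

#### 2.1.2 Classifiers and Loss Functions

The training set is $\{x_i,y_i\}_{i=1}^N$. The kernels $K^j(x,x')=\phi^j(x)\cdot\phi^j(x')$ are normalized, that is, $K^j(x,x)\le1$. Each block $w^j$ consists of $M$ hyperplanes, with $M=1$ in the binary case. Their scores on $x$ form a vector $w^j(x)\in\mathbb R^M$, so that $w^j\cdot(g\otimes\phi^j(x))=g\cdot w^j(x)$ for $g\in\mathbb R^M$. The prediction is $\bar w(x)=\sum_jw^j(x)$. We set $\Lambda=1+\log M$.

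The loss $\ell(\cdot,y):\mathbb R^M\to\mathbb R$ is convex and $G$-Lipschitz with respect to $\|\cdot\|_\infty$, and we set $L=GF^{1/q}$. The hinge loss has $G=1$ and the multiclass hinge loss has $G=2$. These two losses with normalized kernels are the cases to which Orabona et al. (2012) apply (1), with the same $L$ up to a factor $\sqrt2$. Dividing $\ell$ and $\lambda$ by $G$, we assume from now on that $G=1$. Subgradients of $\ell$ then satisfy $\|g\|_1\le1$.

#### 2.1.3 Group Norm and Kernel Weights

The group norm $\|\bar w\|_{2,p}$ is the $p$-norm of $(\|w^1\|,\dots,\|w^F\|)$. Its dual is $\|\cdot\|_{2,q}$.

We call $\mu\in\mathbb R_+^F$ *admissible* if $\mu\cdot X\le\|X\|_r$ for all $X\in\mathbb R^F$. This implies $\|\mu\|_1\le F^{1/r}=L^2$. If $X$ and an admissible $\mu$ are both random, with any dependence between them, Jensen's inequality gives

$$\mathbb E[\mu\cdot X]\le\mathbb E\|X\|_r\le L^2\max_j\|X^j\|_{(r)}. \tag{2}$$

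### 2.2 The Optimization Problem and Its Cost

The problem is to minimize

$$f(\bar w)=\frac\lambda2\|\bar w\|_{2,p}^2+\frac1N\sum_{i=1}^N\ell(\bar w(x_i),y_i). \tag{3}$$

We denote the minimizer by $\bar w^*$. An algorithm knows the labels and the parameters, and it may request entries $K^j(x_i,x_{i'})$ adaptively and at random. Each request is one *kernel evaluation*. The algorithm returns coefficients $a_i^j\in\mathbb R^M$, which define the solution $\hat w$ with blocks $\hat w^j=\sum_ia_i^j\otimes\phi^j(x_i)$.

## 3. The BASALT Algorithm

Like OBSCURE, our algorithm keeps a sum $\theta^j$ of negative subgradients for each kernel and obtains $w^j$ by rescaling it. We call a term $g\otimes\phi^j(x)$ of such a sum an *atom*. The expensive operation is the evaluation of $\theta^j(x)$ at a new sample.

To see what accuracy is needed, consider $T$ atoms of unit norm. The fast rate tolerates an error of constant order in the weighted average of the $\theta^j(x)$. With equal weights and independent errors, each kernel may therefore contribute an error of order $\sqrt F$. Reading a uniform sample of $T/P$ atoms gives an error of order $\sqrt{PT}$, which is too large. Reading one of $P$ balanced groups gives an error of order $P$, so we can take $P\approx\sqrt F$.

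Algorithm 1 divides a list of atoms into two lists with nearly equal sums. A negative number of copies of $z$ means that many copies of $-z$.

---
**Algorithm 1** Split

1. **Input:** atoms $z_1,z_1',\dots,z_n,z_n'$ of norm at most $t$, and $c\ge1$.
2. Set $u_0=0$. For $i=1,\dots,n$:
   - let $v_i=(z_i-z_i')/(2t)$ and $m_i=-u_{i-1}\cdot v_i/c$;
   - round $m_i$ at random, without bias, to one of the two consecutive odd integers enclosing it, and call the result $s_i$;
   - set $u_i=u_{i-1}+s_iv_i$.
3. If $\sum_i|s_i|>(1+\frac1{2c})n$, go back to line 2.
4. Multiply all the $s_i$ by one common uniform random sign.
5. **Return** two lists. For each $i$, the first has $\frac{1+s_i}2$ copies of $z_i$ and $\frac{1-s_i}2$ copies of $z_i'$. The second has these two numbers exchanged.

---

The atoms of each kernel are stored in a complete binary tree with $P=2^D\le\sqrt T$ leaves. Every node has a buffer. For depths $0\le l<D$, define

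$$c_l=2^{(D-l)/3},\qquad k_l=2\left\lceil\frac{T}{Pc_l}\right\rceil .$$

The tree supports two operations.

- To *insert* an atom in round $t$, put it in the buffer of the root. While a node of depth $l<D$ holds at least $k_l$ atoms, remove $k_l$ of them, run Algorithm 1 with parameters $t$ and $c_l$, and give one list to each child.
- To *probe* at $x$, draw a fresh uniform leaf $v$. Let $v_0,\dots,v_D$ be the path from the root to $v$, and let $B_{v_l}$ be the sum of the buffer of $v_l$. Return $\tilde\theta_v(x)$, where $\tilde\theta_v=\sum_{l=0}^D2^lB_{v_l}$.

OBSCURE computes its kernel weights from the norms $\|\theta^j\|$. We only have noisy estimates of the squared norms, and these can even be negative. We therefore use the gradient of the smoothed potential

$$\Phi(S)=\Big(\sum_{j=1}^Fh(S^j)^r\Big)^{1/r},\qquad h(s)=\sqrt{\max(s,0)^2+\beta^2},\qquad\beta=100qT .$$

Algorithm 2 is the complete method. As in Lacoste-Julien et al. (2012), round $t$ has weight $t$. We write $W_t=t(t+1)/2$ and $\eta_t=t/W_t=2/(t+1)$.

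---
**Algorithm 2** BASALT

1. **Input:** $q,\lambda,T$.
2. **Initialize:** $\hat S_0=0\in\mathbb R^F$ and $F$ empty trees. Let $P$ be the largest power of two not exceeding $\max(1,\sqrt{\min(F,T)}/\Lambda)$.
3. For $t=1,\dots,T$, perform lines 4–9.
4. Set $\mu_t=\nabla\Phi(\hat S_{t-1})$. This implicitly defines $w_t^j=\mu_t^j\theta_{t-1}^j/(\lambda W_t)$, where $\theta^j_{t-1}$ is the sum of the atoms in tree $j$.
5. Draw $(x_t,y_t)$ uniformly from the training set.
6. For each $j$ with $\mu_t^j>0$, let $A_t^j$ be the mean of $m_t^j=\lceil F\mu_t^j/L^2\rceil$ probes of tree $j$ at $x_t$.
7. Set $\hat v_t=\sum_j\mu_t^jA_t^j/(\lambda W_t)$, choose $g_t\in\partial\ell(\hat v_t,y_t)$, and let $z_t^j=g_t\otimes\phi^j(x_t)$.
8. For each $j$, take a new probe $\tilde A_t^j$ of tree $j$ at $x_t$, and set $\hat S_t^j=(1-\eta_t)\hat S_{t-1}^j+\eta_t\big(t\|z_t^j\|^2-2g_t\cdot\tilde A_t^j\big)$.
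9. For each $j$, insert $-tz_t^j$ in tree $j$.
10. **Return** $\hat w=\sum_tt\,\bar w_t/W_T$.

---

### 3.1 Efficient Implementation

An atom is stored as a sample index and a vector in $\mathbb R^M$. The inner product of two atoms costs one kernel evaluation and $O(M)$ operations. Algorithm 1 computes the Gram matrix of its input once, after which each pass through line 2 takes $O(n^2)$ operations. The vectors $\bar w_t$ are never formed, since the output is

$$\hat w^j=-\frac1{\lambda W_T}\sum_{s=1}^Ts\Big(\sum_{t=s+1}^T\eta_t\mu_t^j\Big)z_s^j .$$

Its coefficients are obtained from suffix sums in $O(MFT)$ operations.

## 4. Analysis

We start with three lemmas, on the split, the tree and the potential. The standard inequalities that we use are stated in Lemma 6 in the Appendix.

**Lemma 1** *The two lists returned by Algorithm 1 together have the same sum as the input, and each has at most $(1+\frac1{2c})n$ atoms. The expected number of passes through line 2 is at most two. The difference $U$ between the sums of the two lists satisfies, for every vector $\psi$,*

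$$\mathbb E\,e^{\psi\cdot U}\le\exp(4ct^2\|\psi\|^2).$$

**Proof** The sum is preserved by construction. For odd $s$ we have $|\frac{1+s}2|+|\frac{1-s}2|=|s|$, so line 3 enforces the bound on the lengths.

Consider one pass through line 2, and let $\psi'=\psi-(\psi\cdot v_i)v_i/c$. Since $\|v_i\|\le1\le c$,

$$\psi\cdot u_i=\psi'\cdot u_{i-1}+(s_i-m_i)\,\psi\cdot v_i,\qquad c\|\psi'\|^2+(\psi\cdot v_i)^2\le c\|\psi\|^2 .$$

Given the past, $s_i-m_i$ is centered and lies in an interval of length 2. Hoeffding's lemma and induction on $i$ give $\mathbb Ee^{\psi\cdot u_i}\le e^{c\|\psi\|^2/2}$ for all $\psi$.

In particular $\mathbb Em_i^2\le1/c$. Moreover $\mathbb E[|s_i|\mid m_i]=\max(1,|m_i|)\le1+m_i^2/4$. Hence the nonnegative variable $\sum_i(|s_i|-1)$ has mean at most $n/(4c)$. By Markov's inequality, a pass is accepted with probability at least $1/2$.

Let $u$ be the accepted value of $u_n$ multiplied by the random sign. Since $\cosh-1\ge0$, comparison with an unconditioned pass gives

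$$\mathbb Ee^{\psi\cdot u}=\mathbb E\cosh(\psi\cdot u)\le1+2\big(e^{c\|\psi\|^2/2}-1\big)\le e^{c\|\psi\|^2}.$$

Finally, $U=2tu$. ■

The next lemma allows the atoms to depend on the earlier state of the tree. This is needed because the subgradients depend on the probes.

**Lemma 2** *Suppose that in each round $t\le T$ one atom of norm at most $t$ is inserted in a tree. The atom may depend on everything that happened before its insertion. Let $\theta_t$ be the sum of the first $t$ atoms, and let $\tilde\theta_{t,v}$ be the value of $\tilde\theta_v$ after round $t$. Then:*

1. *The mean of $\tilde\theta_{t,v}$ over the leaves $v$ is $\theta_t$, and $\|\tilde\theta_{t,v}\|\le12tT$.*
2. *A probe uses at most $24T/P$ kernel evaluations. All insertions together use at most $128T^2/P$.*
3. *For fixed $t,v,x$, the error $\xi=\tilde\theta_{t,v}(x)-\theta_t(x)$ satisfies $\big\|\,\|\xi\|_\infty\big\|_{(q)}\le CtP\sqrt{q\Lambda}$. It is zero if $P=1$.*

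**Proof** We have $\sum_{l<D}1/c_l<4$. Also $Pc_l\le P^{4/3}\le T$, so $2T/(Pc_l)\le k_l\le4T/(Pc_l)$. By Lemma 1, the number of atoms ever received by a node of depth $l$ is at most

$$T2^{-l}\prod_{i<l}\Big(1+\frac1{2c_i}\Big)\le8T2^{-l}.$$

The buffers always sum to $\theta_t$, and a node of depth $l$ lies on a fraction $2^{-l}$ of the paths. This proves the claim on the mean. Counted with the weights $2^l$, the buffers on a path hold at most $8T+\sum_{l<D}2^lk_l\le12T$ atoms, each of norm at most $t$. This completes part 1.

Without the weights, they hold at most $8T/P+\sum_lk_l\le24T/P$ atoms. At depth $l$ there are at most $8T/k_l$ splits in total, each using at most $k_l^2$ evaluations. Since $8T\sum_lk_l\le128T^2/P$, part 2 follows.

For part 3, let $\Sigma_l$ be the sum of the atoms stored in the subtree of $v_l$. Let $U_l$ be the sum of the differences produced by the splits at $v_l$. Then $2\Sigma_{l+1}=\Sigma_l-B_{v_l}\pm U_l$, with a sign determined by $v$. Multiplying by $2^l$ and summing, we obtain

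$$\tilde\theta_{t,v}-\theta_t=\sum_{l<D}\pm2^lU_l .$$

The node $v_l$ performs at most $8T2^{-l}/k_l\le4Pc_l2^{-l}$ splits. List the splits on the path, up to round $t$, in chronological order. Each uses fresh randomness, so Lemma 1 applies conditionally on its past. The running product of the factors

$$\exp\big(\pm2^l\psi\cdot U-4^{l+1}c_lt^2\|\psi\|^2\big),$$

one for each split, is therefore a supermartingale with a bounded number of steps. Using $2^l=P/c_l^3$, we get

$$\log\mathbb E\,e^{\psi\cdot(\tilde\theta_{t,v}-\theta_t)}\le16Pt^2\|\psi\|^2\sum_{l<D}2^lc_l^2\le64P^2t^2\|\psi\|^2 .$$

Each coordinate of $\xi$ is the inner product of $\tilde\theta_{t,v}-\theta_t$ with a fixed vector of norm at most one. It is thus sub-Gaussian, with $\|\cdot\|_{(s)}$ norm at most $CtP\sqrt s$ for $s\ge1$. Take $s=q\Lambda$. Passing to the maximum of the $M$ coordinates costs a factor $M^{1/s}\le e$. ■

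The third lemma bounds the curvature of $\Phi$ using weights that are known before the step is taken.

**Lemma 3** *Let $\nu^j(S)=(h(S^j)/\Phi(S))^{r-1}$. Both $\nu(S)$ and $\nabla\Phi(S)$ are admissible. If $\|\delta\|_\infty\le\beta/q$, then*

$$\Phi(S+\delta)\le\Phi(S)+\nabla\Phi(S)\cdot\delta+2q\sum_j\nu^j(S)\frac{(\delta^j)^2}{h(S^j)} .$$

**Proof** The vector $\nu$ is admissible by Hölder's inequality. So is $\nabla\Phi$, because $\partial_j\Phi=\nu^jh'(S^j)$ and $0\le h'\le1$.

The function $h'$ is Lipschitz, and $h''\le1/h$ away from zero. At almost every point of the segment from $S$ to $S+\delta$, the second derivative of $\Phi$ in the direction $\delta$ is

$$\sum_j\nu^j\Big(h_j''+(r-1)\frac{(h_j')^2}{h_j}\Big)(\delta^j)^2-\frac{r-1}\Phi(\nabla\Phi\cdot\delta)^2\le r\sum_j\nu^j\frac{(\delta^j)^2}{h_j},$$

where $h_j$ denotes $h$ at the $j$th coordinate of that point.

Since $h\ge\beta$ and $h$ is 1-Lipschitz, each $h_j$ stays between $1-1/q$ and $1+1/q$ times its value at $S$. The same then holds for $\Phi$. Thus $1/h_j$ grows by a factor of at most 2, and $\nu^j$ by a factor of at most $(\frac{q+1}{q-1})^{r-1}\le e$. Taylor's formula gives the claim with constant $er\le2q$. ■

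We can now state the convergence rate together with its cost.

**Theorem 4** *Let $1<p\le2$ and $\|\bar w^*\|_{2,p}\le R$, where $0<R\le\infty$. Run Algorithm 2 with $\lambda'=\max(\lambda,\frac LR\sqrt{q/T})$ in place of $\lambda$. Then*

$$\mathbb Ef(\hat w)-f(\bar w^*)\le C\min\left(\frac{qL^2}{\lambda T},\ RL\sqrt{\frac qT}\right).$$

*The number of kernel evaluations is always at most*

$$402\,\Lambda\,\frac{FT^2}{\sqrt{\min(F,T)}},$$

*and the expected number of other operations is at most $CM$ times this quantity.*

**Proof** Since $\|\mu_t\|_1\le L^2$, we have $\sum_jm_t^j\le2F$. A round therefore makes at most $3F$ probes and reads $F$ diagonal entries. By Lemma 2, the total number of evaluations is at most $(72+1+128)FT^2/P$, and $P\ge\sqrt{\min(F,T)}/(2\Lambda)$. The bound on the other operations follows from Section 3.1 and Lemma 1.

In Steps 1–4 we show that Algorithm 2, run with $\lambda$ itself, has expected error at most $CqL^2/(\lambda T)$.

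*Step 1: errors in the predictions.* The sample $x_t$ and the leaf of a probe are independent of the state after round $t-1$. By Lemma 2 and the choice of $P$, the error $\xi$ of a probe made in round $t$ satisfies

$$\big\|\,\|\xi\|_\infty\big\|_{(q)}^2\le Cqt^2\min(F,T)/\Lambda . \tag{4}$$

Let $V_t^j$ be the mean of $\|\tilde\theta^j_{t-1,v}(x_t)-\theta^j_{t-1}(x_t)\|_\infty^2$ over the leaves $v$. By Jensen's inequality, $\|V_t^j\|_{(r)}$ is also bounded by the right side of (4).

Let $e_t=\hat v_t-\bar w_t(x_t)$. Given the past and $x_t$, the errors of the probes in line 6 are independent and centered. Lemma 6(b) and (2) yield

$$(\lambda W_t)^2\,\mathbb E\|e_t\|_\infty^2\le8\Lambda\,\mathbb E\sum_{j:\,\mu_t^j>0}\frac{(\mu_t^j)^2}{m_t^j}V_t^j\le\frac{8\Lambda L^2}F\,\mathbb E[\mu_t\cdot V_t]\le CqL^4t^2 .$$

Hence

$$t\,\mathbb E\|e_t\|_\infty\le C\sqrt q\,L^2/\lambda . \tag{5}$$

*Step 2: reduction to the kernel weights.* Define $S_0=0$, $S_t^j=\|\theta_t^j\|^2/W_t$ and $\Delta_t=S_t-S_{t-1}$. Expanding $\|\theta^j_{t-1}-tz_t^j\|^2$ gives

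$$\Delta_t^j=\eta_t\big(t\|z_t^j\|^2-2g_t\cdot\theta_{t-1}^j(x_t)-S_{t-1}^j\big). \tag{6}$$

For admissible $\mu$ and $\|\bar\psi\|_{2,q}\le1$ we have $\sum_j\mu^j\|\psi^j\|^2\le1$. The Cauchy–Schwarz inequality then gives $\sum_j\mu^j\theta^j\cdot\psi^j\le(\sum_j\mu^j\|\theta^j\|^2)^{1/2}$. By duality, $\|\bar w_t\|_{2,p}^2\le\mu_t\cdot S_{t-1}/(\lambda^2W_t)$. Together with (6) and $t\eta_t\le2$, this shows that

$$t\Big(\frac\lambda2\|\bar w_t\|_{2,p}^2+\bar z_t\cdot\bar w_t\Big)\le\frac{\eta_t}{2\lambda}\sum_j\mu_t^j\big(S_{t-1}^j+2g_t\cdot\theta_{t-1}^j(x_t)\big)\le\frac{2L^2-\mu_t\cdot\Delta_t}{2\lambda}.$$

For the optimal solution, the Fenchel–Young inequality gives

$$-\sum_tt\Big(\frac\lambda2\|\bar w^*\|_{2,p}^2+\bar z_t\cdot\bar w^*\Big)=\bar\theta_T\cdot\bar w^*-\frac{\lambda W_T}2\|\bar w^*\|_{2,p}^2\le\frac{\|S_T\|_r}{2\lambda}.$$

The loss is convex and Lipschitz, so

$$\ell(\bar w_t(x_t),y_t)-\ell(\bar w^*(x_t),y_t)\le\bar z_t\cdot(\bar w_t-\bar w^*)+2\|e_t\|_\infty .$$

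We combine the last three displays with (5). Since $\bar w_t$ is determined before $(x_t,y_t)$ is drawn, and $f$ is convex,

$$W_T\big(\mathbb Ef(\hat w)-f(\bar w^*)\big)\le\frac{\Gamma+C\sqrt q\,TL^2}{2\lambda},\qquad\Gamma:=\mathbb E\Big[\|S_T\|_r-\sum_t\mu_t\cdot\Delta_t\Big]. \tag{7}$$

As $W_T\ge T^2/2$, it suffices to prove $\Gamma\le CqTL^2$.

*Step 3: errors in the norms.* Let

$$E_t=\hat S_t-S_t,\qquad\delta_t=\hat S_t-\hat S_{t-1},\qquad\zeta_t^j=-2\eta_t\,g_t\cdot\big(\tilde A_t^j-\theta_{t-1}^j(x_t)\big).$$

The probes in line 8 are drawn after $g_t$ is chosen, so $(\zeta_t)$ is a martingale difference sequence. By (4), $\|\zeta_t^j\|_{(q)}^2\le CqT$. Comparing line 8 with (6), we find

$$\delta_t=\Delta_t-\eta_tE_{t-1}+\zeta_t,\qquad E_t=\sum_{s\le t}\frac{W_s}{W_t}\zeta_s . \tag{8}$$

Lemma 6(a) then gives

$$\|E_t^j\|_{(q)}\le Cq\sqrt{tT}. \tag{9}$$

We also need bounds that hold surely. By Lemma 2, the expression multiplied by $\eta_t$ in the last term of line 8 has absolute value at most $25tT$. Hence $|\hat S_t^j|\le25tT$ by induction. Also $\|\theta_t^j\|\le W_t$, so $S_t^j\le\|\theta_t^j\|\le W_t$. It follows that

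$$|\delta_t^j|\le100T=\beta/q,\qquad\eta_t|E_{t-1}^j|\le52T . \tag{10}$$

*Step 4: the bound on $\Gamma$.* Let $Q_t^j=(\delta_t^j)^2/h(\hat S_{t-1}^j)$. By (10), Lemma 3 applies in every round. We have $\Phi(0)=\beta L^2$ and $0\le S_t^j\le h(\hat S_t^j)+|E_t^j|$. Therefore

$$\|S_T\|_r\le\|E_T\|_r+\Phi(\hat S_T)\le\|E_T\|_r+\beta L^2+\sum_t\mu_t\cdot\delta_t+2q\sum_t\nu(\hat S_{t-1})\cdot Q_t .$$

Substitute (8) and take expectations. Using $\mathbb E[\mu_t\cdot\zeta_t]=0$, (2) and (9), we obtain

$$\frac\Gamma{L^2}\le CqT+Cq\sum_t\eta_t\sqrt{tT}+2q\sum_t\max_j\|Q_t^j\|_{(r)} . \tag{11}$$

The middle term is at most $CqT$. For the last term, recall that $S_{t-1}^j\le\|\theta_{t-1}^j\|\le t(S_{t-1}^j)^{1/2}$. Then (6) gives $|\Delta_t^j|\le2+6(S_{t-1}^j)^{1/2}$, and so

$$(\Delta_t^j)^2\le C\big(h(\hat S_{t-1}^j)+|E_{t-1}^j|\big).$$

By (8), (10) and $h\ge\beta$,

$$Q_t^j\le C\left(1+\frac{|E_{t-1}^j|+T\eta_t|E_{t-1}^j|+(\zeta_t^j)^2}\beta\right).$$

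Now (9) and $\|(\zeta_t^j)^2\|_{(r)}=\|\zeta_t^j\|^2_{(q)}\le CqT$ imply $\|Q_t^j\|_{(r)}\le C\sqrt{T/t}$. These bounds sum to at most $CT$, so (11) gives $\Gamma\le CqTL^2$.

*Step 5: the minimum of the two rates.* If $\lambda'=\lambda$, the first term of the minimum is the smaller one and we are done. Otherwise the second is the smaller one. Let $f'\ge f$ be the objective with parameter $\lambda'$. Steps 1–4 applied to $f'$ give

$$\mathbb Ef(\hat w)-f(\bar w^*)\le\mathbb Ef'(\hat w)-\min f'+\frac{\lambda'R^2}2\le\frac{CqL^2}{\lambda'T}+\frac{\lambda'R^2}2\le CRL\sqrt{\frac qT}.\qquad■$$

The theorem recovers both rates in (1), without logarithms and with $L$ in place of $\lambda R+L$. Our output is an average of the iterates. Bound (1) is stated for the final iterate, although the online-to-batch argument given for it also controls an average.

The main gain is in the cost. Consider the binary case and an accuracy $\epsilon$ small enough that $T\approx qL^2/(\lambda\epsilon)$ exceeds $F$. The bound on the number of kernel evaluations, and on the running time, drops from

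$$O\left(F\Big(\frac{qL^2}{\lambda\epsilon}\Big)^2\right)\qquad\text{to}\qquad O\left(\sqrt F\Big(\frac{qL^2}{\lambda\epsilon}\Big)^2\right). \tag{12}$$

The left side already includes the removal of the logarithms from (1). No assumption is made on the spectra of the kernels or on how they relate to one another.

### 4.1 A Matching Lower Bound

We now show that the factor $\sqrt F$ in (12) is necessary. As in Cesa-Bianchi et al. (2015), the hard kernels have a random block structure. In our construction each sample carries a hidden sign, and each kernel has a correlation of order $1/\sqrt F$ with that sign. An accurate solution of (3) reveals most of the signs, while a single evaluation reveals very little.

**Theorem 5** *There is an absolute constant $C_0$ with the following property. Consider the hinge loss and $1<p\le2$, and suppose that*

$$F\ge C_0q^4,\qquad\lambda\le\frac{L^2}4,\qquad0<\epsilon\le\min\left(\frac1{2\sqrt F},\ \frac{L^2}{C_0q^2\lambda F}\right).$$

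*If a randomized algorithm makes at most $B$ kernel evaluations and guarantees $\mathbb Ef(\hat w)-f(\bar w^*)\le\epsilon$ on every training set with $F$ normalized kernels, then*

$$B\ge\frac{\sqrt F}{C_0q^3}\left(\frac{L^2}{\lambda\epsilon}\right)^2 .$$

**Proof** Let $\rho=\rho_0/q$, where $\rho_0$ is a small absolute constant. The constants $C$ and $O(\cdot)$ below do not depend on $\rho_0$, and $C_0$ is chosen after $\rho_0$. Set

$$b=\lfloor\rho\sqrt F\rfloor,\qquad k=\left\lfloor\frac{\rho L^2}{\lambda\epsilon b}\right\rfloor,\qquad N=kb,\qquad\tau=\frac{L^2}{\lambda N},\qquad\gamma=\frac4b .$$

For $C_0$ large enough, the hypotheses imply

$$b\ge\frac{\rho\sqrt F}2\ge\frac1\rho\ge q,\qquad N\ge\frac{\rho L^2}{2\lambda\epsilon}\ge qF,\qquad k\ge\frac1\rho,\qquad\epsilon\le\rho\tau,\qquad\tau b\le1 . \tag{13}$$

For small $\rho_0$ we then have $\gamma\le1/2$ and $k\ge6$. Furthermore,

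$$\kappa:=\frac2N\Big(\frac1\tau-\frac b{32}-\frac3{16}\Big)$$

satisfies $0\le\kappa\le2\lambda/L^2\le1/2$.

Draw independent uniform signs $\sigma_1,\dots,\sigma_N$, and let $\pi_i=(1-\gamma\sigma_i)/2$. Given the signs, draw variables $H_i^j$ independently for all $i$ and $j$. With probability $\pi_i$, the variable $H_i^j$ is uniform on $\{1,\dots,k\}$, and otherwise $H_i^j=-i$. All labels are $+1$, and

$$K^j(x_i,x_{i'})=\kappa+\tfrac14\mathbf 1[i=i']+\tfrac14\mathbf 1[H_i^j=H_{i'}^j].$$

These kernels are normalized, and their matrices satisfy $K^j\succeq I/4$.

Let $d_i^j$ be the number of $i'\ne i$ with $H_{i'}^j=H_i^j$. Given $\sigma$ and $H_i^j$, it is a sum of independent Bernoulli variables with total mean at most $b$. The Chernoff bound gives $\Pr(d_i^j>2b+s\mid\sigma)\le e^{-s}$. Hence, conditionally on $\sigma$,

$$\|d_i^j\|_{(q)}\le2b+q\le3b . \tag{14}$$

*Step 1: a nearly optimal solution.* Let $\sigma_0=\frac1N\sum_i\sigma_i$ and $\alpha_i=\frac12+\frac14(\sigma_i-\sigma_0)$. Then $\alpha_i\in[0,1]$ and $\sum_i\alpha_i=N/2$. Define

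$$\theta^j=\sum_i\alpha_i\phi^j(x_i),\qquad u^j=\frac\tau F\theta^j,\qquad f_\alpha(\bar w)=\frac\lambda2\|\bar w\|_{2,p}^2+\frac1N\sum_i\alpha_i\big(1-\bar w(x_i)\big).$$

Note that $f_\alpha\le f$. We claim that

$$\mathbb E\big[f(\bar u)-\min f_\alpha\big]\le C\rho\tau . \tag{15}$$

We first bound $f(\bar u)-f_\alpha(\bar u)$, which is at most $\frac1N\sum_i|1-\bar u(x_i)|$. With $Y_i^j=\sum_{i'\ne i}\alpha_{i'}\mathbf 1[H_{i'}^j=H_i^j]$, we have

$$\frac{\bar u(x_i)}\tau=\frac{\kappa N}2+\frac14+\frac{\sigma_i-\sigma_0}8+\frac1{4F}\sum_jY_i^j .$$

Since $\sum_i\sigma_i\alpha_i=\frac N4(1+2\sigma_0-\sigma_0^2)$, we have $\sum_i\pi_i\alpha_i=\frac N4(1-\frac\gamma2)+O(\gamma N|\sigma_0|)$. Using $b\gamma=4$,

$$\frac14\mathbb E[Y_i^j\mid\sigma]=\frac{\pi_i}{4k}\sum_{i'\ne i}\pi_{i'}\alpha_{i'}=\frac b{32}-\frac{\sigma_i}8-\frac1{16}+O\Big(\gamma+|\sigma_0|+\frac1k\Big).$$

The terms in $\sigma_i$ cancel, and by the choice of $\kappa$ the constant terms sum to $1/\tau$. Given $\sigma$, the $Y_i^j$ are independent over $j$ and satisfy $0\le Y_i^j\le d_i^j$. Therefore, by (13) and (14),

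$$\mathbb E|1-\bar u(x_i)|\le C\tau\Big(\gamma+\frac1{\sqrt N}+\frac1k+\frac b{\sqrt F}\Big)\le C\rho\tau .$$

Next we bound $f_\alpha(\bar u)-\min f_\alpha$. Let $n^j=\|\theta^j\|^2$ and $n_0=\frac1F\sum_jn^j$. Duality of the group norms, and the inequality $\|\bar u\|_{2,p}^2\le F^{2/p-1}\sum_j\|u^j\|^2$, give

$$\min f_\alpha=\frac12-\frac\tau{2N}F^{-1/r}\|n\|_r,\qquad f_\alpha(\bar u)\le\frac12-\frac\tau{2N}n_0 .$$

Condition on $\sigma$, so that the $n^j$ are identically distributed. Resampling $H_i^j$ changes $n^j$ by at most half the sum of the old and new values of $d_i^j$. By (14), the increments of the Doob martingale of $n^j$ have $\|\cdot\|_{(q)}$ norm at most $3b$. Jensen's inequality and Lemma 6(a) now give, still conditionally on $\sigma$,

$$\mathbb E\big[F^{-1/r}\|n\|_r-n_0\big]\le\|n^1\|_{(r)}-\mathbb En^1\le\|n^1-\mathbb En^1\|_{(q)}\le3b\sqrt{qN}\le3\rho N .$$

This proves (15).

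*Step 2: the output reveals the signs.* We have $f_\alpha\le f$ and $\mathbb Ef(\hat w)\le\mathbb Ef(\bar u)+\rho\tau$. By (15), both $\hat w$ and $\bar u$ have expected suboptimality at most $C\rho\tau$ for $f_\alpha$. This function is $\lambda/q$-strongly convex by Lemma 6(c), so

$$\mathbb E\|\hat w-\bar u\|_{2,p}^2\le Cq\rho\tau/\lambda=C\rho_0\tau/\lambda .$$

Let $a^j\in\mathbb R^N$ be the coefficients returned by the algorithm, and set $\hat\alpha=\frac1\tau\sum_ja^j$. Because $K^j\succeq I/4$,

$$\|\hat\alpha-\alpha\|\le\frac1\tau\sum_j\Big\|a^j-\frac\tau F\alpha\Big\|\le\frac2\tau\sum_j\|\hat w^j-u^j\|\le\frac{2L}\tau\|\hat w-\bar u\|_{2,p} .$$

Hence $\mathbb E\|\hat\alpha-\alpha\|^2\le C\rho_0N$.

Estimate $\sigma_i$ by the sign of $\hat\alpha_i-1/2$. A mistake implies $|\hat\alpha_i-\alpha_i-\sigma_0/4|\ge1/4$, so there are at most $32\|\hat\alpha-\alpha\|^2+2N\sigma_0^2$ mistakes. The expectation of this quantity is at most $C\rho_0N+2$, which is at most $N/4$ for small $\rho_0$.

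*Step 3: the signs require many evaluations.* We use Assouad's method. Fix $i$, and condition on the random bits of the algorithm and on all $\sigma_{i'}$ and $H_{i'}^j$ with $i'\ne i$. These variables are independent of $\sigma_i$.

An evaluation whose answer is not yet determined must involve $x_i$. It tests whether $H_i^j$ equals a given value in $\{1,\dots,k\}$, after some number $m<k$ of other values have been excluded for that $j$. Given $\sigma_i$ and the previous answers, the test succeeds with probability

$$\frac{\pi_i/k}{1-m\pi_i/k}=\frac1{k/\pi_i-m}\in\Big[\frac1{4k},\frac3k\Big].$$

The two possible values of $1/\pi_i$ differ by at most $16\gamma$, so the two success probabilities differ by at most $C\gamma/k$. The Kullback–Leibler divergence between Bernoulli laws with means $s$ and $s'$ is at most $(s-s')^2/(s'(1-s'))$. Each such evaluation therefore contributes at most $C\gamma^2/k$.

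Let $B_i$ be the number of evaluations involving $x_i$. Let $D_i$ be the divergence between the laws of the algorithm's random bits and answers under $\sigma_i=1$ and under $\sigma_i=-1$. The chain rule and the data processing inequality give

$$D_i\le\frac{C\gamma^2}k\,\mathbb E[B_i\mid\sigma_i=1]\le\frac{2C\gamma^2}k\,\mathbb EB_i .$$

By Pinsker's inequality, any estimate of $\sigma_i$ is wrong with probability at least $\frac12(1-\sqrt{D_i/2})$. Since $\sum_iB_i\le2B$, averaging over $i$ and using Step 2 yields

$$\frac14\ge\frac12\left(1-\sqrt{\frac{C\gamma^2B}{kN}}\right).$$

Thus $B\ge kN/(C\gamma^2)=N^2b/(16C)$. The lower bounds on $N$ and $b$ in (13) complete the proof. ■

Under the hypotheses of Theorem 5, the number of iterations required by Theorem 4 exceeds $F$, so (12) applies. The two bounds differ by a factor $O(q^5)$, which does not depend on $F$, $\lambda$ or $\epsilon$. For each fixed $p$, the worst-case number of kernel evaluations in this range is therefore

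$$\Theta\left(\frac{F^{1/2+4/q}}{\lambda^2\epsilon^2}\right).$$

The use of equal labels is only a convenience, since negating the label and the features of a sample leaves (3) unchanged. Repeating every sample the same number of times also leaves (3) unchanged, so the lower bound holds for arbitrarily large training sets.

## 5. Conclusions and Discussion

The convergence rate of Orabona et al. (2012) can be attained, without its logarithms, at a cost smaller by a factor of order $\sqrt{\min(F,T)}$. For the $1/T$ rate, with $p$ fixed and $\epsilon$ small, the resulting number of kernel evaluations is optimal up to a constant among all randomized algorithms.

Some regimes are not settled here. We do not claim optimality when $F$ is much larger than $T$, when the $1/\sqrt T$ rate is the better of the two, or in the dependence on $q$. Our bounds are designed for large training sets: when $N$ is much smaller than $T$, it can be cheaper to read all $FN^2$ kernel entries. Finally, we have not optimized the constants or run experiments, so the number of kernels at which balanced sampling becomes useful in practice remains to be determined.

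## Appendix A.

The following published results are used in Section 4.

**Lemma 6**

*(a) (Rio, 2009.) If $q\ge2$ and $X_1,\dots,X_n$ are real martingale differences with finite $q$th moments, then*
$$\Big\|\sum_iX_i\Big\|_{(q)}^2\le(q-1)\sum_i\|X_i\|_{(q)}^2 .$$

*(b) (Nemirovski's inequality; Dümbgen et al., 2010.) If $X_1,\dots,X_n$ are independent centered random vectors in $\mathbb R^M$, then*
$$\mathbb E\Big\|\sum_iX_i\Big\|_\infty^2\le8\log(2M)\sum_i\mathbb E\|X_i\|_\infty^2 .$$

*(c) (Kakade et al., 2012.) For $1<p\le2$, the function $\frac12\|\cdot\|_{2,p}^2$ is $1/q$-strongly convex with respect to $\|\cdot\|_{2,p}$.*
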